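\documentclass[12pt, draftcls, journal, onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\Tc}{\mathcal{T}_{\mathrm{cal}}}
\newcommand{\Xt}{X_{\mathrm{test}}}
\newcommand{\PF}{\mathrm{P_F}(\Tc)}

\begin{document}

\title{Multiple Testing for Out-of-Distribution Detection at the Calibration Cost of a Single Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Out-of-Distribution (OOD) detectors that compute $K$ conformal p-values from one calibration set and combine them by multiple testing. Magesh, Veeravalli, Roy and Jha proved that such a detector, run at level $\alpha/(1+\epsilon)$, has conditional false alarm probability at most $\alpha$ with confidence $1-\delta$. Their condition requires the calibration set to grow at least like $K\log K$. We show that it need not grow with $K$ at all. For $\epsilon\le 1$, a calibration set of size $O(\log(2/\delta)/(\alpha\epsilon^2))$ suffices for their detector, and for every monotone combining rule that is valid under arbitrary dependence. Our finite-sample bound differs from the exact binomial tail for a single score only by one additional term and an explicit factor that tends to one in the tail. For every $K$, it gives the exact worst-case error exponent of their detector, which is at least $K\sum_{j\le K}1/j$ times the exponent previously certified. We also give a guarantee that holds at many levels simultaneously, so that the level can be chosen from the data.
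\end{abstract}

\section{Introduction}

A Machine Learning (ML) model that takes part in safety-critical decisions is often paired with an Out-of-Distribution (OOD) detector, which flags inputs on which the model should not be relied upon. The detector is calibrated once, on a held-out set of in-distribution samples, and is then used many times. The false alarm rate seen in deployment is therefore the false alarm probability \emph{conditioned on that calibration set}. Since different scores respond to different kinds of OOD inputs, one would like to use many scores together. In this paper we determine how much calibration data this requires.

For a single continuous score the answer is known: the conditional false alarm probability has a Beta distribution \cite{vovk2012}. In \cite{bates}, the generalized Simes inequality of \cite{sarkar} is used to bound this probability at all thresholds at once. In \cite{ma}, a Beta law is derived for a related OOD decision rule.

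The closest prior work is that of Magesh, Veeravalli, Roy and Jha \cite{magesh}, who combine $K$ arbitrarily dependent conformal p-values using the Benjamini--Yekutieli (BY) thresholds \cite{by,hommel}. Their main theorem is a conditional false alarm guarantee. It is proved by applying the Beta law to each of the $K^2$ pairs of a score and a threshold, and taking a union bound. The smallest threshold is of order $\alpha/(K\log K)$, so the calibration set has to grow at least like $K\log K$. In \cite{li}, the same test and guarantee are used to detect hallucinations of language models, and it is noted that enough calibration data to meet the condition is hard to collect. Many other rules for combining dependent p-values are available \cite{ruger,vovkwang,vww,gasparin}, but their validity is a statement about the average over calibration sets. One can also normalize the scores on one sample and calibrate the combined score on a second (see \cite[Sec.~10.5]{abb} on aggregation). The single-score theory then applies, but to a different detector, which needs two independent samples.

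Related tools come from learning theory. Binomial tail bounds are known for tolerance regions built from statistically equivalent blocks \cite{tukey}, which suffice to treat the Bonferroni rule. They are also known for convex scenario programs \cite{campi} and more general LP-type rules \cite{calafiore}. These results use the property that adding an accepted sample leaves the acceptance region unchanged. The BY test lacks this property, because a sample that it accepts can still raise the p-values of other inputs and change their verdicts. A leave-one-out bound alone does not give a comparable high-probability bound \cite{adenali1}. In \cite{hanneke}, monotonicity of error regions is used to obtain high-probability bounds, and in \cite{adenali2}, leave-one-out bounds are converted into high-probability bounds by martingale arguments. We use both of these ingredients. The bounds in \cite{hanneke,adenali2} lose a constant factor in the error level itself, however, whereas a false alarm constraint calls for a factor close to one.

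\subsection*{Contributions}

\begin{enumerate}
\item We prove a conditional false alarm guarantee that does not involve $K$ (Theorem~\ref{thm:main}). It applies to the test of \cite{magesh} without modification, and to every monotone combining rule that is valid under arbitrary dependence. It needs no data splitting and allows ties.
\item We give a guarantee, again free of $K$, that permits the level of the test to be chosen after seeing the data (Theorem~\ref{thm:uniform}).
\item We show that Theorem~\ref{thm:main} gives the exact worst-case error exponent of the BY test for every $K$ (Theorem~\ref{thm:sharp}). As $\delta\to0$, the condition in \cite{magesh} asks for at least $K\sum_{j\le K}1/j$ times the necessary calibration size.
\item We show that an analysis which uses only the marginal distributions of the scores, as that of \cite{magesh} does, cannot remove the dependence on $K$ (Proposition~\ref{prop:marginal}).
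\end{enumerate}

\section{Problem Statement}

Let $s^1,\ldots,s^K$ be measurable real-valued score functions derived from a trained ML model, with large values pointing to an OOD input. They are fixed before the calibration set $\Tc=(X_1,\ldots,X_n)$ is drawn. Under the in-distribution hypothesis $\mathrm{H}_0$, the samples $X_1,\ldots,X_n$ and the new input $\Xt$ are i.i.d.\ from an unknown distribution $\PP_X$. Nothing is assumed about the joint distribution of the $K$ scores of an input. The conformal p-values are
\begin{equation}\label{eq:pvalue}
\hat Q^i=\frac{1+|\{a\le n: s^i(X_a)\ge s^i(\Xt)\}|}{n+1},\qquad i=1,\ldots,K.
\end{equation}
For a test based on $\hat Q=(\hat Q^1,\ldots,\hat Q^K)$, write $\PF=\mathrm{P_{H_0}}(\text{declare OOD}\mid\Tc)$. Given $\alpha,\delta\in(0,1)$, the goal is to ensure that
\begin{equation}\label{eq:goal}
\PP\{\PF>\alpha\}\le\delta .
\end{equation}

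For a level $\gamma\in(0,1)$, let
\begin{equation}
\ell_K=\sum_{j=1}^K\frac1j,\qquad \gamma_j=\frac{j\gamma}{K\ell_K},\quad j=0,\ldots,K.
\end{equation}
The \emph{BY test at level $\gamma$} declares OOD if, for some $j\ge1$, at least $j$ of the p-values are at most $\gamma_j$. Algorithm~1 of \cite{magesh} is this test with $\gamma=\alpha/(1+\epsilon)$, where $\epsilon>0$. Theorem~1 of \cite{magesh} states that it satisfies \eqref{eq:goal} when
\begin{equation}\label{eq:old}
\min_{1\le j\le K} I_{(1+\epsilon)a_j/(n+1)}(a_j,\,n+1-a_j)\ge1-\frac{\delta}{K^2},
\qquad a_j=\lfloor(n+1)\gamma_j\rfloor,
\end{equation}
where $I_x(a,b)$ is the $\mathrm{Beta}(a,b)$ distribution function. This condition presupposes $a_1\ge1$, that is, $n+1\ge(1+\epsilon)K\ell_K/\alpha$.

Logarithms are natural. The relative entropy between Bernoulli distributions is denoted by $D(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$.

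\section{Proposed Framework and Algorithm}

In this section we define a class of tests that contains the BY test, single out one member as our algorithm, and state guarantees for the whole class.

\subsection{Motivation for a joint analysis}

Condition \eqref{eq:old} requires every score to be accurately calibrated at the threshold $\gamma_1$, beyond which only about $n\gamma/(K\ell_K)$ calibration samples lie. But \eqref{eq:goal} concerns the rejection region as a whole. A region of probability greater than $\alpha$ should contain about $n\alpha$ calibration samples or more. We will see that at most $(n+1)\gamma$ calibration samples can be flagged when each is tested against the others. This suggests that the accuracy of calibration is governed by $n\alpha$ samples, whatever the value of $K$.

The difficulty is that the region is itself computed from the calibration set, and $K$ may be much larger than $n$. We overcome it by using the fact that the region can only shrink when samples are added, provided that the denominator in \eqref{eq:pvalue} is held fixed.

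\subsection{Proposed OOD Detection Test}

Call a random vector $U\in[0,1]^K$ a \emph{p-vector} if $\PP\{U^i\le u\}\le u$ for all $i$ and all $u\in[0,1]$. A \emph{combining rule of level $\gamma\in(0,1)$} is a Borel function $g:[0,1]^K\to[0,1]$, nonincreasing in each coordinate, such that
\begin{equation}\label{eq:valid}
\EE[g(U)]\le\gamma\qquad\text{for every p-vector }U.
\end{equation}
The associated test declares OOD with probability $g(\hat Q)$, so that $\PF=\EE[g(\hat Q)\mid\Tc]$. The rule is \emph{deterministic} if it takes only the values $0$ and $1$.

The BY, Bonferroni, voting and averaging rules are all of this form (Appendix~\ref{app:prelim}). So is the grid harmonic rule of Vovk, Wang and Wang \cite{vww}, which declares OOD if $\sum_i w(\hat Q^i)\ge1$. Here $w(0)=1$ and
\begin{equation}\label{eq:w}
w(u)=\begin{cases}1/j & \text{if }\gamma_{j-1}<u\le\gamma_j,\quad j=1,\ldots,K,\\ 0&\text{if }u>\gamma_K.\end{cases}
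\end{equation}
At a given level, this rule flags every input that the BY test flags, so we use it in Algorithm~\ref{alg:main}.

The level is set as follows. For an integer $m$ with $0\le m<n\alpha$, and $B\sim\mathrm{Binomial}(n,\alpha)$, define
\begin{equation}\label{eq:Delta}
\beta=\PP\{B\le m\},\qquad \kappa=\frac{\EE[(m-B)_+]}{n\alpha-m},\qquad
\Delta(n,m,\alpha)=\frac{\beta+\kappa}{1+\kappa}.
\end{equation}

\begin{algorithm}[htb]
\caption{OOD detection with a level that does not depend on $K$}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Inputs:}
\STATE The $K$ scores of $\Xt$ and of each sample in $\Tc$; parameters $\alpha,\delta\in(0,1)$.
\STATE {\bfseries Algorithm:}
\STATE Find the largest integer $m$ with $1\le m<n\alpha$ and $\Delta(n,m,\alpha)\le\delta$. If there is none, stop without declaring OOD.
\STATE Set $\gamma=m/(n+1)$ and define $w$ by \eqref{eq:w}.
\STATE Compute $\hat Q^1,\ldots,\hat Q^K$ from \eqref{eq:pvalue}.
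\STATE {\bfseries Output:}
\STATE Declare OOD if $\sum_{i=1}^K w(\hat Q^i)\ge1$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

Fix a combining rule $g$ of level $\gamma$, and let
\begin{equation}\label{eq:m}
m=\lfloor(n+1)\gamma\rfloor\ \text{ if $g$ is deterministic},\qquad m=\lceil(n+1)\gamma\rceil\ \text{ otherwise}.
\end{equation}
For an input $x$ and a list $S=(x_1,\ldots,x_j)$ with $0\le j\le n$, define $q=(q^1,\ldots,q^K)$ and $\phi$ by
\begin{equation}\label{eq:phi}
q^i(x,S)=\frac{1+|\{a\le j:s^i(x_a)\ge s^i(x)\}|}{n+1},\qquad \phi(x,S)=g(q(x,S)).
\end{equation}
The denominator is $n+1$ regardless of the length of $S$. Let $S^{-a}$ denote $S$ with its $a$-th entry deleted. The next lemma contains all that we use about the scores and the rule.

\begin{lemma}\label{lem:loo}
The function $\phi$ has the following properties.
\begin{enumerate}
\item[(a)] $\phi(x,S)$ does not depend on the order of $S$, and does not increase when an entry is added to $S$.
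\item[(b)] For every list $S=(x_1,\ldots,x_j)$ with $1\le j\le n$, we have $\sum_{a=1}^j\phi(x_a,S^{-a})\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $q^i(x,S)$ is symmetric in $S$ and cannot decrease when an entry is added. Since $g$ is nonincreasing, (a) follows.

For (b), note that $(n+1)q^i(x_a,S^{-a})=|\{b\le j:s^i(x_b)\ge s^i(x_a)\}|$. Fix $i$ and $u\in[0,1)$, and let $J=\{a:q^i(x_a,S^{-a})\le u\}$. If $J$ is nonempty, choose $a\in J$ with the smallest value of $s^i(x_a)$. Every element of $J$ is counted in $(n+1)q^i(x_a,S^{-a})$, and hence $|J|\le(n+1)u$.

Now draw an index $a$ uniformly from $\{1,\ldots,n+1\}$. Set $U=q(x_a,S^{-a})$ if $a\le j$, and $U=(1,\ldots,1)$ otherwise. The bound on $|J|$ shows that $U$ is a p-vector. By \eqref{eq:valid},
\[
\sum_{a=1}^j\phi(x_a,S^{-a})\le(n+1)\EE[g(U)]\le(n+1)\gamma .
\]
If $g$ is deterministic, the left side is an integer. This proves (b) in both cases of \eqref{eq:m}.
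\end{proof}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, let $g$ be a combining rule of level $\gamma$, and suppose that the integer $m$ in \eqref{eq:m} satisfies $m<n\alpha$. Then, for every $K$, all score functions and every $\PP_X$,
\begin{equation}\label{eq:main}
\PP\{\PF>\alpha\}\le\Delta(n,m,\alpha)\le\left(1+\frac{m(1-\alpha)}{(n\alpha-m)^2}\right)\PP\{B\le m\},
\end{equation}
where $B\sim\mathrm{Binomial}(n,\alpha)$. Moreover,
\begin{equation}\label{eq:chernoff}
\PP\{\PF>\alpha\}\le2e^{-nD(m/n\|\alpha)}\le 2\exp\left(-\frac{(n\alpha-m)^2}{2n\alpha}\right).
\end{equation}
In particular, Algorithm~\ref{alg:main} satisfies \eqref{eq:goal}.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. We reveal the calibration samples one at a time, and study the last time at which the false alarm probability exceeds $\alpha$.

For comparison, take a single continuous score and declare OOD when $\hat Q^1\le\gamma$. For $m\ge1$, the probability $\PF$ is then distributed as the $m$-th smallest of $n$ independent uniform variables \cite{vovk2012}, so that
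\begin{equation}\label{eq:single}
\PP\{\PF>\alpha\}=\PP\{B\le m-1\}.
\end{equation}
Thus, passing from one score to any number of scores costs at most one more binomial term and a factor $1+z^{-2}$, where $z=(n\alpha-m)/\sqrt{n\alpha(1-\alpha)}$. The following condition can replace \eqref{eq:old}.

\begin{corollary}\label{cor:size}
Let $\alpha,\delta\in(0,1)$ and $\epsilon>0$. Every deterministic combining rule of level $\gamma=\alpha/(1+\epsilon)$, including Algorithm~1 of \cite{magesh}, satisfies \eqref{eq:goal} when
\begin{equation}\label{eq:size}
n\ge\frac{2(1+\epsilon)^2}{\alpha\epsilon^2}\log\frac2\delta+\frac2\epsilon .
\end{equation}
\end{corollary}

\begin{proof}
We have $n\alpha-m\ge n(1+\epsilon)\gamma-(n+1)\gamma=(n\epsilon-1)\gamma>0$. Therefore
\[
\frac{(n\alpha-m)^2}{2n\alpha}\ge\left(n-\frac2\epsilon\right)\frac{\alpha\epsilon^2}{2(1+\epsilon)^2}\ge\log\frac2\delta,
\]
and \eqref{eq:chernoff} applies.
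\end{proof}

Theorem~\ref{thm:main} also covers the use of the BY procedure to report which scores are abnormal. Suppose that $\Xt$ is independent of $\Tc$ and possibly OOD, but that its scores with indices in a set $\mathcal I$ have the same joint distribution as under $\PP_X$. Suppose that the procedure rejects $R$ scores, of which $V$ lie in $\mathcal I$. Each rejected score has $w(\hat Q^i)\ge1/R$, so
\[
\frac{V}{\max\{R,1\}}\le\min\Big\{1,\sum_{i\in\mathcal I}w(\hat Q^i)\Big\}.
\]
The right side is a combining rule of level $\gamma$ that involves only the scores in $\mathcal I$. Hence \eqref{eq:main} holds, with $m=\lceil(n+1)\gamma\rceil<n\alpha$, for the conditional false discovery rate $\EE[V/\max\{R,1\}\mid\Tc]$ in place of $\PF$.

In practice the level is sometimes tuned on data, as in the experiments of \cite{li}, and a guarantee for a fixed level no longer applies. Call a family $(g_\gamma)_{0<\gamma<1}$ \emph{nested} if each $g_\gamma$ is a deterministic combining rule of level $\gamma$, and $g_\gamma\le g_{\gamma'}$ whenever $\gamma\le\gamma'$. The BY and grid harmonic families are nested. Let $\mathrm{P}^\gamma_{\mathrm F}(\Tc)$ be the conditional false alarm probability of $g_\gamma$, and let $m(\gamma)=\lfloor(n+1)\gamma\rfloor$.

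\begin{theorem}\label{thm:uniform}
Let $\alpha,\delta\in(0,1)$ and $k\in\{1,\ldots,n\}$, and define
\begin{equation}\label{eq:t}
t_m=1-\left[\delta\binom{n-m}{k}\Big/\binom nk\right]^{1/k},\qquad m=0,\ldots,n.
\end{equation}
For every nested family, with probability at least $1-\delta/(1-\alpha)$,
\begin{equation}\label{eq:uniform}
\mathrm{P}^\gamma_{\mathrm F}(\Tc)\le t_{m(\gamma)}\le\frac{n+1}{n+1-k}\,\gamma+\frac{\log(1/\delta)}{k}
\end{equation}
holds simultaneously for all $\gamma$ such that $t_{m(\gamma)}\le\alpha$.
\end{theorem}

The proof is given in Appendix~\ref{app:uniform}. The sequence \eqref{eq:t} comes from the generalized Simes inequality \cite{sarkar}. For a single score, the bound in \cite{bates} is $t_{m(\gamma)-1}$, with confidence $1-\delta$. Theorem~\ref{thm:uniform} extends this bound to any number of scores, at the price of one index and the factor $1/(1-\alpha)$.

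\section{Evaluation of the Guarantees}

Identity \eqref{eq:single} shows that little can be gained in a bound that holds for all $K$. The next result shows that the exponent in \eqref{eq:chernoff} is also exact for each $K$ separately, and measures the gap to \eqref{eq:old}.

\begin{theorem}\label{thm:sharp}
Fix $K\ge1$, $\alpha\in(0,1)$ and $\epsilon>0$, and consider the BY test at level $\gamma=\alpha/(1+\epsilon)$. Let $\delta_n$ be the supremum of $\PP\{\PF>\alpha\}$ over all input distributions and score functions. Let $\delta_n'$ be the smallest $\delta$ for which \eqref{eq:old} holds. Then
\begin{equation}\label{eq:exponents}
\lim_{n\to\infty}\frac1n\log\frac1{\delta_n}=D(\gamma\|\alpha),
\qquad
\limsup_{n\to\infty}\frac1n\log\frac1{\delta_n'}\le\frac{D(\gamma\|\alpha)}{K\ell_K}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:sharp}. It follows that, as $\delta\to0$, the calibration size from which \eqref{eq:goal} holds for all distributions is $(1+o(1))\log(1/\delta)/D(\gamma\|\alpha)$, for every $K$. Theorem~\ref{thm:main} certifies this size. Condition \eqref{eq:old} requires at least $(1-o(1))K\ell_K$ times as much.

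The difference is substantial at practical sizes. Take $n=5000$, $K=11$ and $\alpha=0.1$, as in the ResNet34 experiments of \cite{magesh}, so that $K\ell_K\approx33.22$. Let $\delta=0.02$.
\begin{enumerate}
\item \textbf{Theorem~\ref{thm:main} allows $\epsilon=0.1$.} Here $m=454$ and $nD(m/n\|\alpha)>2.41$. Stirling's bound gives
\[
\PP\{B=m\}\le \frac{e^{-nD(m/n\|\alpha)}}{\sqrt{2\pi m(1-m/n)}}<0.0018 .
\]
By \eqref{eq:demoivre} in the Appendix, $\Delta(n,m,\alpha)\le\beta+\kappa=(454.6/46)\,\PP\{B=m\}<0.018$.
\item \textbf{Condition \eqref{eq:old} requires $\epsilon>2.7$.} If $\epsilon\le2.7$, then $a_1\ge4$. By \eqref{eq:oldnec} in the Appendix, the condition then forces
\[
\delta\ge121\,\PP\{\mathrm{Binomial}(5000,\,0.1/(K\ell_K))\le3\}\approx0.024 .
\]
\end{enumerate}
With the same data and the same guarantee, every threshold of the test can thus be raised by a factor greater than $3.3$. Raising the thresholds enlarges the rejection region, so the detection power cannot decrease against any OOD distribution.

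Our proofs use the hypothesis $\Xt\sim\PP_X$, which is implied by the definition of an in-distribution sample in \cite{magesh}. The proof in \cite{magesh} uses only that each score of $\Xt$ has the correct marginal distribution. In Appendix~\ref{app:marginal} we show that, under this weaker hypothesis, the calibration size must grow linearly in $K$, and that linear growth is enough.

\section{Conclusion}

We showed that combining conformal p-values by a monotone rule that is valid under arbitrary dependence requires essentially no more calibration data than using one p-value. For the test of \cite{magesh}, this removes the dependence on the number of scores from the conditional false alarm guarantee, and it gives the exact worst-case error exponent.

Two limitations remain. We do not know whether the factor in front of the binomial tail in \eqref{eq:main}, or the factor $1/(1-\alpha)$ in Theorem~\ref{thm:uniform}, can be removed. Also, our results concern the cost of calibration. A rule that is valid under every dependence structure may still be conservative for the structure at hand.

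\begin{thebibliography}{99}

\bibitem{vovk2012} V.~Vovk, ``Conditional validity of inductive conformal predictors,'' in \emph{Proc. Asian Conf. Machine Learning}, 2012.

\bibitem{bates} S.~Bates, E.~Cand\`es, L.~Lei, Y.~Romano, and M.~Sesia, ``Testing for outliers with conformal p-values,'' \emph{Ann. Statist.}, vol.~51, 2023.

\bibitem{sarkar} S.~K. Sarkar, ``Generalizing Simes' test and Hochberg's stepup procedure,'' \emph{Ann. Statist.}, vol.~36, 2008.

\bibitem{ma} X.~Ma, J.~Wu, and W.~Liu, ``A closer look at generalized BH algorithm for out-of-distribution detection,'' in \emph{Proc. Int. Conf. Machine Learning}, 2025.

\bibitem{magesh} A.~Magesh, V.~V. Veeravalli, A.~Roy, and S.~Jha, ``Multiple testing framework for out-of-distribution detection,'' arXiv:2206.09522, 2022.

\bibitem{by} Y.~Benjamini and D.~Yekutieli, ``The control of the false discovery rate in multiple testing under dependency,'' \emph{Ann. Statist.}, vol.~29, 2001.

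\bibitem{hommel} G.~Hommel, ``Tests of the overall hypothesis for arbitrary dependence structures,'' \emph{Biometrical J.}, vol.~25, 1983.

\bibitem{li} J.~Li, A.~Magesh, and V.~V. Veeravalli, ``Principled detection of hallucinations in large language models via multiple testing,'' arXiv:2508.18473, 2025.

\bibitem{ruger} B.~R\"uger, ``Das maximale Signifikanzniveau des Tests: Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung f\"uhren,'' \emph{Metrika}, vol.~25, 1978.

\bibitem{vovkwang} V.~Vovk and R.~Wang, ``Combining p-values via averaging,'' \emph{Biometrika}, vol.~107, 2020.

\bibitem{vww} V.~Vovk, B.~Wang, and R.~Wang, ``Admissible ways of merging p-values under arbitrary dependence,'' \emph{Ann. Statist.}, vol.~50, 2022.

\bibitem{gasparin} M.~Gasparin and A.~Ramdas, ``Merging uncertainty sets via majority vote,'' arXiv:2401.09379, 2024.

\bibitem{abb} A.~N. Angelopoulos, R.~F. Barber, and S.~Bates, ``Theoretical foundations of conformal prediction,'' arXiv:2411.11824, 2024.

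\bibitem{tukey} J.~W. Tukey, ``Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case,'' \emph{Ann. Math. Statist.}, vol.~18, 1947.

\bibitem{campi} M.~C. Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol.~19, 2008.

\bibitem{calafiore} G.~C. Calafiore, ``Foundations and limits of risk guarantees for scenario decisions,'' arXiv:2612.34351, 2026.

\bibitem{adenali1} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy, ``The one-inclusion graph algorithm is not always optimal,'' in \emph{Proc. Conf. Learning Theory}, 2023.

\bibitem{hanneke} S.~Hanneke, ``Refined error bounds for several learning algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.

\bibitem{adenali2} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy, ``Optimal PAC bounds without uniform convergence,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2023.

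\bibitem{brown} T.~C. Brown and M.~J. Phillips, ``Negative binomial approximation with Stein's method,'' \emph{Methodol. Comput. Appl. Probab.}, vol.~1, 1999.

\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}

\appendix

\subsection{Preliminaries on Combining Rules}\label{app:prelim}

If $U$ is a p-vector and $h\ge0$ is nonincreasing, then $\EE[h(U^i)]\le\int_0^1h(u)\,du$. Hence a nonincreasing Borel function $g:[0,1]^K\to[0,1]$ is a combining rule of level $\gamma$ whenever $g(u)\le\sum_ih(u^i)$ for such an $h$ with integral $\gamma/K$. This standard argument (see \cite{vww}) covers the following rules.
\begin{enumerate}
\item \emph{Grid harmonic and BY rules.} Take $h=w$, whose integral is $\gamma_1\ell_K=\gamma/K$. If at least $j$ p-values are at most $\gamma_j$, each of them has weight at least $1/j$. Thus the grid harmonic rule declares OOD whenever the BY rule does. The converse fails for $K\ge4$, for example at $(\gamma_2,\gamma_3,\gamma_4,1,\ldots,1)$.
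\item \emph{Voting rules} \cite{ruger}, which declare OOD if at least $r$ p-values are at most $r\gamma/K$. Take $h(u)=r^{-1}\ind{u\le r\gamma/K}$. The case $r=1$ is the Bonferroni rule.
\item \emph{The averaging rule} (see \cite{vovkwang}), which declares OOD if the mean p-value is at most $\gamma/2$. Take $h(u)=(2/K)(1-u/\gamma)_+$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a list $S$ of length at most $n$, let $\Lambda(S)=\int\phi(x,S)\,d\PP_X(x)$. Let $S_j=(X_1,\ldots,X_j)$, with $S_0$ the empty list. Then $\PF=\Lambda(S_n)$, and $\Lambda(S_j)$ is nonincreasing in $j$ by Lemma~\ref{lem:loo}(a). Define
\[
N=\max\{j\in\{0,\ldots,n\}:\Lambda(S_j)>\alpha\},
\]
with $N=-1$ if the set is empty. For $0\le j\le n$ we have $\{N\ge j\}=\{\Lambda(S_j)>\alpha\}$. The quantity to be bounded is $p=\PP\{N=n\}$.

The next lemma evaluates the effect of deleting one sample in two ways. For rules that are unchanged by accepted samples, this kind of double counting gives an identity (see, e.g., \cite[Eq.~(8)]{calafiore}). Here a deletion can change both the rejection region and $N$. Monotonicity ensures that both changes are in a favorable direction.

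\begin{lemma}\label{lem:exit}
For $j=1,\ldots,n$,
\begin{equation}\label{eq:exit}
\sum_{i=j}^n\left(1-\frac mi\right)\PP\{N=i\}\le(1-\alpha)\,\PP\{N\ge j-1\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $S_i'=(X_2,\ldots,X_{i+1})$ for $0\le i\le n-1$, and let
\[
N'=\max\{i\in\{0,\ldots,n-1\}:\Lambda(S_i')>\alpha\},
\]
with $N'=-1$ if the set is empty. These variables are independent of $X_1$.

Fix $i\in\{j,\ldots,n\}$. The event $\{N=i\}$ equals $\{\Lambda(S_i)>\alpha\ge\Lambda(S_{i+1})\}$ if $i<n$, and $\{\Lambda(S_n)>\alpha\}$ if $i=n$. In both cases it is invariant under permutations of $X_1,\ldots,X_i$. Since $S_{i-1}'$ is $S_i$ with its first entry deleted, exchangeability and Lemma~\ref{lem:loo}(b) give
\begin{equation}\label{eq:backward}
\EE\left[\phi(X_1,S_{i-1}')\ind{N=i}\right]
=\frac1i\,\EE\left[\sum_{a=1}^i\phi(X_a,S_i^{-a})\ind{N=i}\right]\le\frac mi\,\PP\{N=i\}.
\end{equation}
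On $\{N=i\}$ we have $\Lambda(S_{i-1}')\ge\Lambda(S_i)>\alpha$, and hence $N'\ge i-1$. The list $S'_{N'}$ therefore extends $S_{i-1}'$, and Lemma~\ref{lem:loo}(a) gives $\phi(X_1,S'_{N'})\le\phi(X_1,S'_{i-1})$ on this event. Combining this with \eqref{eq:backward} and summing over $i$, we obtain
\begin{align*}
\sum_{i=j}^n\left(1-\frac mi\right)\PP\{N=i\}
&\le\EE\left[\big(1-\phi(X_1,S'_{N'})\big)\ind{N\ge j}\right]\\
&\le\EE\left[\big(1-\phi(X_1,S'_{N'})\big)\ind{N'\ge j-1}\right]\\
&=\EE\left[\big(1-\Lambda(S'_{N'})\big)\ind{N'\ge j-1}\right]\\
&\le(1-\alpha)\,\PP\{N'\ge j-1\}.
\end{align*}
The second line uses $\phi\le1$ and $\{N\ge j\}\subseteq\{N'\ge j-1\}$. The third follows by integrating over $X_1$, and the fourth from the definition of $N'$. Finally, $S'_{j-1}$ and $S_{j-1}$ have the same distribution, so $\PP\{N'\ge j-1\}=\PP\{\Lambda(S'_{j-1})>\alpha\}=\PP\{N\ge j-1\}$.
\end{proof}

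\emph{First inequality in \eqref{eq:main}.} Let $\psi$ be a nondecreasing function on $\{-1,\ldots,n+1\}$ with $\psi(-1)=\psi(0)=0$ and $\psi(n+1)=\psi(n)$. Multiplying \eqref{eq:exit} by $\psi(j)-\psi(j-1)\ge0$ and summing over $j$ gives
\begin{equation}\label{eq:stein}
\EE[d(N)]\ge0,\qquad\text{where}\quad d(i)=(1-\alpha)\psi(i+1)-\left(1-\frac mi\right)\psi(i),
\end{equation}
and the last term is read as zero for $i\le0$. We choose $\psi$ by solving a difference equation, as in Stein's method for the negative binomial distribution \cite{brown}.

For $i\ge m$, let $\pi_i=\binom im\alpha^{m+1}(1-\alpha)^{i-m}$. This is the probability that, in independent trials with success probability $\alpha$, success number $m+1$ occurs at trial $i+1$. Note that $n\ge m+1$, because $m<n\alpha$. We have
\begin{equation}\label{eq:pi}
\sum_{l=m}^{n-1}\pi_l=1-\beta,\qquad \left(1-\frac mi\right)\pi_i=(1-\alpha)\pi_{i-1}\quad\text{for }i>m.
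\end{equation}
Set $\psi(i)=0$ for $i\le m$, set $\psi(n+1)=\psi(n)$, and let
\[
\psi(i)=\frac1{\pi_{i-1}}\sum_{l=m}^{i-1}\pi_l=\sum_{r=0}^{i-1-m}\frac{\pi_{i-1-r}}{\pi_{i-1}},\qquad m<i\le n.
\]
By \eqref{eq:pi}, the ratio $\pi_{l-1}/\pi_l$ is nondecreasing in $l>m$. Each term of the last sum is a product of such ratios, so it is nondecreasing in $i$. The number of terms also increases with $i$. Hence $\psi$ is nondecreasing and \eqref{eq:stein} applies.

We have $d(i)=0$ for $i<m$, and $d(m)=1-\alpha$. For $m<i<n$, \eqref{eq:pi} gives
\[
d(i)=\frac{1-\alpha}{\pi_i}\left(\sum_{l=m}^{i}\pi_l-\sum_{l=m}^{i-1}\pi_l\right)=1-\alpha.
\]
Lastly, $d(n)=-(\alpha-m/n)\psi(n)=-(\alpha-m/n)(1-\beta)/\pi_{n-1}$. Thus \eqref{eq:stein} yields
\begin{equation}\label{eq:odds}
(1-\beta)\,p\le A\,(1-p),\qquad\text{where}\quad A=\frac{n(1-\alpha)\pi_{n-1}}{n\alpha-m}=\frac{(n-m)\pi_n}{n\alpha-m}.
\end{equation}

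It remains to identify $A$. Let $b_l=\PP\{B=l\}$, so that $b_{-1}=0$ and $\pi_n=\alpha b_m$. From $(1-\alpha)lb_l=\alpha(n-l+1)b_{l-1}$ we get
\[
(n\alpha-l)b_l=\alpha(n-l)b_l-\alpha(n-l+1)b_{l-1}.
\]
Summing over $l=0,\ldots,m$ gives de Moivre's identity $\sum_{l\le m}(n\alpha-l)b_l=\alpha(n-m)b_m$. Its left side equals $(n\alpha-m)\beta+\EE[(m-B)_+]$. Therefore
\begin{equation}\label{eq:demoivre}
A=\frac{\alpha(n-m)}{n\alpha-m}\,\PP\{B=m\}=\beta+\kappa.
\end{equation}
Substituting in \eqref{eq:odds} gives $p\le(\beta+\kappa)/(1+\kappa)=\Delta(n,m,\alpha)$.

\emph{Second inequality in \eqref{eq:main}.} Let $\theta=m(1-\alpha)/((n-m)\alpha)$, which is less than $1$. For $0\le l\le m$ we have $b_{l-1}\le\theta b_l$, and hence $\PP\{B\le l-1\}\le\theta\,\PP\{B\le l\}$. It follows that
\[
\EE[(m-B)_+]=\sum_{r=1}^m\PP\{B\le m-r\}\le\frac{\theta}{1-\theta}\,\beta=\frac{m(1-\alpha)}{n\alpha-m}\,\beta .
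\]
Since $\Delta(n,m,\alpha)\le\beta+\kappa$, the inequality follows.

\emph{Inequalities \eqref{eq:chernoff}.} For $0\le u<\alpha$,
\begin{equation}\label{eq:Dint}
D(u\|\alpha)=\int_u^\alpha\frac{v-u}{v(1-v)}\,dv .
\end{equation}
On the range of integration, $u(1-\alpha)\le v(1-v)\le\alpha$. With $u=m/n$ and $y=nD(m/n\|\alpha)$, this gives
\[
y\ge\frac{(n\alpha-m)^2}{2n\alpha},\qquad \frac{m(1-\alpha)}{(n\alpha-m)^2}\le\frac1{2y}.
\]
The Chernoff bound $\beta\le e^{-y}$ and \eqref{eq:main} now show that $p\le2e^{-y}$ when $y\ge1/2$. When $y<1/2$, the same bound holds because $2e^{-y}>1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

For $m=0,\ldots,n$, let $\phi_m(x,S)=\max\{g_\gamma(q(x,S)):m(\gamma)\le m\}$. The vector $q$ takes finitely many values and the family is nested, so a single $\gamma$ attains the maximum for all $(x,S)$. Hence $\phi_m$ satisfies Lemma~\ref{lem:loo} with the bound $m$. It is also nondecreasing in $m$. Let $\Lambda_m(S)=\int\phi_m(x,S)\,d\PP_X(x)$ and $S_j=(X_1,\ldots,X_j)$, so that $\mathrm{P}^\gamma_{\mathrm F}(\Tc)\le\Lambda_{m(\gamma)}(S_n)$.

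Let $\mathcal M=\{m:t_m\le\alpha\}$, which is a subset of $\{0,\ldots,n-k\}$. Define
\[
M_j=\min\{m\in\mathcal M:\Lambda_m(S_j)>t_m\},
\]
with $M_j=\infty$ if the set is empty. The variable $M_j$ is a symmetric function of $S_j$, and $M_{j-1}\le M_j$ by Lemma~\ref{lem:loo}(a). For the first inequality in \eqref{eq:uniform}, it suffices to show that $\PP\{M_n<\infty\}\le\delta/(1-\alpha)$.

For real $m\in[0,n-k]$ and $j=n-k,\ldots,n$, set
\[
v(m)=\left[\delta\prod_{i=n-k+1}^n\left(1-\frac mi\right)\right]^{1/k},\qquad
h_j(m)=\prod_{i=j+1}^n\frac{v(m)}{1-m/i}.
\]
Then $v(m)=1-t_m$ at integers $m$. Also $h_n=1$ and $h_{n-k}=\delta$. Furthermore,
\[
\frac{d}{dm}\log h_j(m)=\sum_{i=j+1}^n\frac1{i-m}-\frac{n-j}{k}\sum_{i=n-k+1}^n\frac1{i-m}\le0,
\]
because the first sum consists of the $n-j$ smallest of the $k$ terms in the second. Thus each $h_j$ is nonincreasing.

Below, an integrand is taken to be zero when the index $M_j$ or $M_{j-1}$ appearing in it is infinite. For $n-k<j\le n$,
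\begin{align*}
\EE[h_j(M_j)v(M_j)]
&=\EE\left[h_{j-1}(M_j)\left(1-M_j/j\right)\right]\\
&\le\EE\left[h_{j-1}(M_j)\big(1-\phi_{M_j}(X_j,S_{j-1})\big)\right]\\
&\le\EE\left[h_{j-1}(M_{j-1})\big(1-\phi_{M_{j-1}}(X_j,S_{j-1})\big)\right]\\
&\le\EE[h_{j-1}(M_{j-1})v(M_{j-1})].
\end{align*}
The first inequality follows from exchangeability and Lemma~\ref{lem:loo}(b), applied on each event $\{M_j=m\}$ as in \eqref{eq:backward}. The second holds because $M_{j-1}\le M_j$, and both factors are nonnegative and nonincreasing in the index. The third follows by integrating over $X_j$ and using $\Lambda_{M_{j-1}}(S_{j-1})>t_{M_{j-1}}$.

Chaining these $k$ inequalities, and using $1-\alpha\le v\le1$ on $\mathcal M$, we obtain
\[
(1-\alpha)\,\PP\{M_n<\infty\}\le\EE[v(M_n)]\le\delta\,\EE[v(M_{n-k})]\le\delta .
\]
Finally, for $m\in\mathcal M$ we have $v(m)\ge\delta^{1/k}(1-m/(n-k+1))$. Hence
\[
t_m\le\frac{m}{n-k+1}+1-\delta^{1/k}\le\frac m{n-k+1}+\frac{\log(1/\delta)}k,
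\]
which gives the second inequality in \eqref{eq:uniform}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Write $c=K\ell_K$. Since $m/n\to\gamma$, \eqref{eq:chernoff} gives $\liminf n^{-1}\log(1/\delta_n)\ge D(\gamma\|\alpha)$.

For the reverse bound, we adapt the dependence structure that shows the factor $\ell_K$ to be necessary for exact p-values \cite{hommel}. The input space consists of a point $*$ and the pairs $(j,r)\in\{1,\ldots,K\}^2$. Let $J_{j,r}$ be the cyclic interval $\{r,\ldots,r+j-1\}$ modulo $K$. For each $j$, every index $i$ lies in $J_{j,r}$ for exactly $j$ values of $r$. Define
\[
s^i(*)=0,\qquad s^i(j,r)=(K+1-j)\,\ind{i\in J_{j,r}} .
\]
For $u\in(0,1)$, let $\nu_u$ be the distribution with mass $u/(jc)$ at each $(j,r)$ and mass $1-u$ at $*$.

Fix $0<\gamma'<\gamma$ and $\alpha<\alpha'<1$, and take $\PP_X=\nu_{\alpha'}$. Let $G$ be the event that every pair $(j,r)$ occurs exactly $\lfloor n\gamma'/(jc)\rfloor$ times in $\Tc$. Suppose that $G$ holds, that $\Xt=(j,r)$, and that $i\in J_{j,r}$. The calibration samples counted in $\hat Q^i$ are the pairs $(l,r')$ with $l\le j$ and $i\in J_{l,r'}$. There are at most $\sum_{l\le j}l\cdot n\gamma'/(lc)=jn\gamma'/c$ of them. Therefore, once $n+1\ge c/(\gamma-\gamma')$,
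\[
\hat Q^i\le\frac1{n+1}+\frac{j\gamma'}{c}\le\gamma_j .
\]
This holds for $j$ indices $i$, so the test declares OOD. Thus, on $G$, every input other than $*$ is flagged, and $\PF\ge\alpha'>\alpha$.

The event $G$ states that the empirical distribution of $\Tc$ equals a certain distribution $\hat\nu_n$, and $\hat\nu_n\to\nu_{\gamma'}$. The alphabet has $K^2+1$ points, so the standard bound for a type class \cite[Thm.~11.1.4]{cover} gives
\[
\PP(G)\ge(n+1)^{-(K^2+1)}\exp\big(-n\,\mathrm{KL}(\hat\nu_n\|\nu_{\alpha'})\big),
\]
where $\mathrm{KL}$ denotes relative entropy. We have $\mathrm{KL}(\hat\nu_n\|\nu_{\alpha'})\to\mathrm{KL}(\nu_{\gamma'}\|\nu_{\alpha'})=D(\gamma'\|\alpha')$. Hence $\limsup n^{-1}\log(1/\delta_n)\le D(\gamma'\|\alpha')$. Letting $\gamma'\uparrow\gamma$ and $\alpha'\downarrow\alpha$ proves the first part of \eqref{eq:exponents}.

For the second part, recall that $1-I_x(a,n+1-a)=\PP\{\mathrm{Binomial}(n,x)\le a-1\}$, which decreases in $x$. Since $(1+\epsilon)a_1/(n+1)\le\alpha/c$, the term $j=1$ of \eqref{eq:old} implies
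\begin{equation}\label{eq:oldnec}
\delta\ge K^2\,\PP\{\mathrm{Binomial}(n,\alpha/c)\le a_1-1\}.
\end{equation}
We have $(a_1-1)/n\to\gamma/c$. Applying the type class bound to the outcome $a_1-1$ shows that $\limsup n^{-1}\log(1/\delta_n')\le D(\gamma/c\|\alpha/c)$. By \eqref{eq:Dint} and a change of variable,
\[
D(\gamma/c\|\alpha/c)=\frac1c\int_\gamma^\alpha\frac{v-\gamma}{v(1-v/c)}\,dv\le\frac{D(\gamma\|\alpha)}{c}.
\]
This completes the proof. \hfill$\square$

\subsection{Comparison with an Analysis Based on Marginal Distributions}\label{app:marginal}

In this subsection, each score has a continuous distribution under $\PP_X$. The input $\Xt$ is independent of $\Tc$, and each $s^i(\Xt)$ has the same distribution as $s^i(X_1)$, but the joint distribution of the scores of $\Xt$ is arbitrary. We continue to write $\PF$ for the conditional probability of declaring OOD.

\begin{proposition}\label{prop:marginal}
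In this setting, consider the BY test at level $\gamma=\alpha/(1+\epsilon)$.
\begin{enumerate}
\item[(a)] The guarantee \eqref{eq:goal} holds if
\[
n+1\ge\frac{K(1+\epsilon)}{\alpha}\max\left\{\frac4\epsilon,\frac8{\ell_K\epsilon^2}\right\}\log\frac1\delta .
\]
\item[(b)] If $a_1\ge1$, there is an instance with $\PP\{\PF>\alpha\}\ge(1-\alpha/K)^n$. For this instance, \eqref{eq:goal} requires $n\ge(K/\alpha-1)\log(1/\delta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $r=1,\ldots,n+1$, let $c_r=Kw(r/(n+1))\le K$ and $Z^i_r=\PP\{\hat Q^i=r/(n+1)\mid\Tc\}$. By Appendix~\ref{app:prelim},
\[
\PF\le\frac1K\sum_{i=1}^K\sum_r c_rZ_r^i .
\]
For each $i$, the vector $Z^i$ consists of the spacings of $n$ independent uniform variables. It therefore has the distribution of $Z=(\xi_r/\sum_l\xi_l)_r$, where $\xi_1,\ldots,\xi_{n+1}$ are independent standard exponential variables. Since $Z$ is independent of $\sum_l\xi_l$, we have $\EE[\xi_r\mid Z]=(n+1)Z_r$.

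Let $0<\lambda\le1/(2K)$. Applying Jensen's inequality to the average over $i$, and then to this conditional expectation, gives
\[
\EE\left[e^{\lambda(n+1)\PF}\right]\le\EE\left[e^{\lambda\sum_rc_r\xi_r}\right]=\prod_r\frac1{1-\lambda c_r}\le\exp\Big(\lambda\sum_rc_r+\lambda^2\sum_rc_r^2\Big).
\]
Because $w$ is nonincreasing, $\sum_rc_r\le(n+1)K\int_0^1 w=(n+1)\gamma$, and $\sum_rc_r^2\le(n+1)K^2\int_0^1 w^2\le2(n+1)K\gamma/\ell_K$. Take $\lambda=\min\{1/(2K),\,\epsilon\ell_K/(4K)\}$. Markov's inequality then gives
\[
\PP\{\PF>\alpha\}\le\exp\left(-(n+1)\gamma\Big(\lambda\epsilon-\frac{2K\lambda^2}{\ell_K}\Big)\right)\le e^{-(n+1)\gamma\lambda\epsilon/2}\le\delta .
\]

(b) Let the inputs lie in $[0,1)^K$, with $s^i(x)=-x^i$. Let $Y,Y_1,\ldots,Y_n$ be independent and uniform on $[0,1)$. Set $X_a=(Y_a,\ldots,Y_a)$, and let the $i$-th coordinate of $\Xt$ be $Y+i/K$ modulo $1$. The smallest coordinate of $\Xt$ is uniform on $[0,1/K)$. If it is less than $\min_aY_a$, then the corresponding p-value is $1/(n+1)\le\gamma_1$, and the test declares OOD. Hence $\PF\ge\min\{1,K\min_aY_a\}$, and the right side exceeds $\alpha$ with probability $(1-\alpha/K)^n$. The last claim follows from $-\log(1-\alpha/K)\le\alpha/(K-\alpha)$.
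\end{proof}

\end{document}
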